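# Minimax Regret of Federated Linear Contextual Bandits up to Universal Constants, with Horizon-Free Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax regret of federated linear contextual bandits with disjoint parameters. For $M$ clients, $K$ arms and dimension $d$, let $D=\min\{d,M\}$. We show that the best regret attainable with probability $1-\delta$ is
$$\Theta\Big(\sqrt{KMT\,\big(D\min\{D,\ \log(eK),\ \log(eM/D)\}+\log(1/\delta)\big)}\Big)$$
for all $\delta\le 1/100$ and all horizons $T\ge K(M+\log(1/\delta))$. The upper bound is attained by an algorithm called Fed-PS, which exchanges $O(MK(d+\log\log M))$ scalars regardless of $T$. It combines a gap-priced multi-client design with a screening rule borrowed from fair division. The lower bound holds for every policy, including centralized ones.

## 1 Introduction

In federated bandit learning, many clients make sequential decisions while a server pools what they learn. Huang, Wu, Yang and Shen (2021) introduced a linear model for this setting. Client $i$ has a fixed feature vector $x_{i,a}$ for each arm $a$, and its mean reward is $x_{i,a}^\top\theta_a$ for an unknown global parameter $\theta_a$. Their main theorem states that, for feature norms in $[\ell,L]$ and $K=O(\sqrt T)$, the algorithm Fed-PE has regret
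$$O\Big(\tfrac L\ell\sqrt{dKMT\,\big(\log K+\log\log T+\log(1/\delta)+\min\{d,\log M\}\big)}\Big)\tag{1}$$
with probability $1-\delta$, at communication cost $O(Md^2K\log T)$. They also prove a lower bound of $\Omega(\sqrt{dKMT})$ for the restricted class of collinearly-dependent policies. Three questions remain.

- **Regret.** Which of the extra factors in (1) belong to the problem, and which belong to the algorithm?
- **Confidence.** Must $\log(1/\delta)$ be paid once per dimension?
- **Communication.** Can the cost be lowered without increasing the regret? Huang et al. raise this question in their conclusion.

The answers are expressed through
$$D=\min\{d,M\},\qquad \Lambda=\min\{D,\ \log(eK),\ \log(eM/D)\},\qquad \Psi=K\big(D\Lambda+\log(1/\delta)\big).$$

**Main contributions.** First, we design Fed-PS and prove that its regret is $O(\sqrt{MT\Psi}+MK)$ with probability $1-\delta$. Compared with (1), a sum of complexity terms becomes a minimum, and $\log(1/\delta)$ no longer multiplies the dimension. The quantities $L/\ell$ and $\log\log T$ disappear.

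Second, Fed-PS achieves this regret with a communication bound that does not depend on the horizon.

Finally, we prove a matching lower bound for all policies. Each of the three terms in $\Lambda$ therefore governs the minimax regret in some regime. In particular, the familiar factor $\sqrt{\log K}$ is unavoidable when $d\ge\log K$ and $M\ge dK$, but can be removed when $d=O(1)$ or $M=O(d)$.

**Notations.** We write $A^\dagger$ and $\mathrm{Det}(A)$ for the pseudo-inverse and pseudo-determinant, and $y^+=\max\{y,0\}$. For arrays indexed by client–arm pairs, $\langle u,v\rangle=\sum_{i,a}u_{i,a}v_{i,a}$, the row of client $i$ is $u_i$, and $u(\mathcal B)=\sum_{(i,a)\in\mathcal B}u_{i,a}$. Arrays defined on only some pairs are extended by zero. The letter $C$ denotes a universal constant that may change between occurrences. Inside $O(\cdot)$, both $\log\log$ and the iterated logarithm $\log^*$ are taken to be at least 1.

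## 2 Related Works

**Federated and distributed bandits.** Much of the work after Fed-PE concerns one parameter shared by all arms. He et al. (2022) treat asynchronous clients, Amani et al. (2023) treat stochastic contexts, and Fan et al. (2023) treat finite adversarial action sets. The disjoint model embeds in a shared model of dimension $dK$, but these results determine regret only up to logarithmic factors. Wang et al. (2020) obtain horizon-free communication for identical multi-armed bandits by letting agents learn alone at first. We use the same idea.

**Sharp rates for linear bandits.** Neu and Olkhovskaya (2020) study a single learner with per-arm parameters and i.i.d. contexts from a known distribution. Their expected regret over $n$ rounds is $O(\sqrt{dKn\log K\log n})$. Li, Wang and Zhou (2019) show that time-varying action sets can force a factor $\sqrt{\log n}$. For one fixed action set, a recent preprint (arXiv:2612.23457) obtains $O(d\sqrt n)$. Batched algorithms for stochastic contexts are optimal up to logarithmic factors with $O(\log\log n)$ updates (Ruan et al., 2021; Zhang et al., 2021). We know of no earlier result that identifies the factor $\Lambda$ or the additive confidence term in the present model.

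**Origins of the techniques.** Our design combines the log-determinant barrier of Foster et al. (2020) with inverse gap weighting (Abe and Long, 1999; Simchi-Levi and Xu, 2022). It keeps the per-client constraints of Huang et al. (2021). Gaussian widths replace union bounds, as in Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). Resampling a shrinking set of arms is the idea of median elimination (Even-Dar et al., 2006), and tower-type schedules appear in Agarwal et al. (2017). Our phase lengths adapt the grids of batched bandits (Gao et al., 2019). The screening rule is the probabilistic serial mechanism of Bogomolnaia and Moulin (2001). The lower bound adapts soft covering (Wyner, 1975; Han and Verdú, 1993) to adaptive queries.

*Table 1: Comparison in the disjoint parameter case. Terms of order $MK$ are omitted from the regret.*

| Result | Regret | Communication cost |
|---|---|---|
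| Fed-PE (Huang et al., 2021) | Eqn. (1) | $O(Md^2K\log T)$ |
| Fed-PE with the scalar messages noted in its appendix | Eqn. (1) | $O(MK(d+\log T))$ |
| Lower bound, collinearly-dependent policies, $d\le M$ | $\Omega(\sqrt{dKMT})$ | N/A |
| **Fed-PS (this work)** | $O(\sqrt{KMT(D\Lambda+\log(1/\delta))})$ | $O(MK(d+\log\log M))$ |
| **Lower bound, all policies (this work)** | $\Omega(\sqrt{KMT(D\Lambda+\log(1/\delta))})$ | N/A |

## 3 Problem Formulation

**Clients and rewards.** We use the model of Huang et al. (2021), with $M$ clients and $K\ge2$ arms. At time $t$, client $i$ chooses an arm $a_{i,t}$ and observes $r_{i,a_{i,t}}+\eta_{i,t}$, where $r_{i,a}=x_{i,a}^\top\theta_a$. Each client knows its own features $x_{i,a}\in\mathbb R^d$.

**Communication model.** The clients are synchronized and may exchange messages with a server between time steps. The communication cost counts the scalars sent in both directions.

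**Assumption 1.** For all $i$ and $a$, $\|\theta_a\|\le s$ and $0<\ell\le\|x_{i,a}\|\le L$. The noise variables are independent and satisfy $\mathbb E e^{\lambda\eta_{i,t}}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

Fix an optimal arm $a_i^*$ for each client, and put $r_i^*=r_{i,a_i^*}$ and $\Delta_{i,a}=r_i^*-r_{i,a}$. All gaps are at most $B:=\max\{2Ls,2\}$, which we assume known. The regret is
$$R(T)=\sum_{i=1}^M\sum_{t=1}^T\Delta_{i,a_{i,t}}.$$
For a set $\mathcal B$ of pairs, the number of unknown coordinates it involves is
$$\mathrm{rk}(\mathcal B)=\sum_a\dim\mathrm{span}\{x_{i,a}:(i,a)\in\mathcal B\}.$$

## 4 Optimal Regret in the Disjoint Parameter Case

### 4.1 Challenges

The first difficulty is that elimination cannot be undone. Fed-PE therefore makes every confidence interval valid at level $1-\delta$, which produces the product $d\log(1/\delta)$. We instead give each pair a *price*, an estimate of its gap, and recompute all prices in every phase. Only sums of errors over clients then need to be controlled.

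The second difficulty is that the largest of $K$ estimates can be too high by $\sqrt{\log K}$ standard deviations. A single learner avoids this loss by resampling the better half of its arms. With many clients, halving every list may leave the rank of the remaining pairs unchanged, so resampling gains no precision. The clients must agree on a set of small rank that serves them well collectively.

The third difficulty follows from the first two. Prices that are accurate on average can be badly wrong on a few pairs, so exploration must be spread out.

### 4.2 Federated Priced Screening (Fed-PS) Algorithm

**Blocks.** We partition the pairs into blocks. If $D<\log(e\min\{K,M/D\})$, the blocks are the $K$ sets $[M]\times\{a\}$, and $\rho=D$. Otherwise each pair is its own block, and $\rho=1$. Let $\kappa=M\rho/(DK)$. Every block $\mathcal B$ satisfies
$$\mathrm{rk}(\mathcal B)\le\rho,\qquad |\mathcal B|\le K\kappa\le M.\tag{2}$$

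**Phases.** If $T<K$, the clients play arbitrarily. Otherwise, let $H$ be the least positive integer with $K\,2^{4(4/3)^{H-1}}\ge T$. Set $\epsilon_0=B$ and, for $p\in[H]$,
$$\gamma_p=2^{(4/3)^{H-p}},\qquad n_p=\max\{K,\ T/\gamma_p^4\},\qquad \epsilon_p=\sqrt{\frac{C_0\gamma_p\Psi}{Mn_p}}.$$
The universal constant $C_0$ is fixed in Lemma 6. Phase $p$ takes at most $3n_p$ steps and improves the average accuracy from $\epsilon_{p-1}$ to $\epsilon_p$.

**Stages.** Let $h_0=1$, $h_{j+1}=2^{h_j}$ and $g_j=h_j^6$. Each phase has one stage for every $j\ge0$ with $g_j\le K$. Stage $j$ of phase $p$ uses
$$m_j=\frac{n_p}{h_j^2},\qquad \lambda_j=\frac{g_jm_jM\epsilon_{p-1}}{DK},\qquad \beta_j=\frac{g_jm_j\epsilon_{p-1}}{K},\qquad \alpha_j=\frac{\epsilon_p}{64h_j\epsilon_{p-1}}.$$
It explores a set $\mathcal S_j$ of *live* pairs, starting from $\mathcal S_0=[M]\times[K]$. The pairs in $\mathcal S_j\setminus\mathcal S_{j+1}$ *retire* until the next phase. Every pair retires by the last stage (Lemma 3).

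**Uploaded features.** Client $i$ picks $\omega_{i,a}\in(1/2,1]$ so that the norm of $z_{i,a}=\omega_{i,a}x_{i,a}$ is an integer power of two. It uploads each $z_{i,a}$ once and keeps $\omega_{i,a}$ to itself.

> **Algorithm 1. Fed-PS: client $i$** (stop whenever time $T$ is reached)
>
> Start with prices $c_{i,a}=B$ and the uniform distribution $\pi_i$ on arms. For $p=1,\dots,H$:
>
> 1. Upload $c_i$. Form a *filler list* containing $\lfloor4n_p\pi_{i,a}\rfloor$ copies of each arm $a$.
> 2. In each stage $j$:
>    - Receive $\mu_i$ and the counts $N_{i,a}$. Pull each live arm $N_{i,a}$ times. Complete the stage to $\lfloor 2m_j\rfloor$ steps with unused entries of the filler list.
>    - For each live arm, upload $Y_{i,a}$, equal to $\omega_{i,a}$ times the sum of its $N_{i,a}$ rewards. Receive $z_{i,a}^\top\hat\theta_a$.
>    - Compute $\hat r_{i,a}=z_{i,a}^\top\hat\theta_a/\omega_{i,a}$ and the *score* $q^j_{i,a}=\hat r_{i,a}-\alpha_j(c_{i,a}+\mu_i)$.
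>    - Upload the order of the scores. Receive the weights $w_i^j$ and the list of retiring arms.
> 3. Let $q_{i,a}$ be the score of arm $a$ in the stage where it retired, and let $\bar q_i=\max_a q_{i,a}$.
> 4. Set $\pi_i\gets w_i^{j}$, where $j$ is the stage in which a maximizing arm retired. Set $c_{i,a}$ to $\epsilon_p+\bar q_i-q_{i,a}$, rounded up to an integer power of two.
>
> After phase $H$, play from a list containing $\lfloor4T\pi_{i,a}\rfloor$ copies of each arm $a$.

> **Algorithm 2. Fed-PS: central server, stage $j$**
>
> 1. Compute $\mu$ and $N$ from the priced design in Section 4.3, and send them to the clients.
> 2. Set $V_a=\sum_iN_{i,a}z_{i,a}z_{i,a}^\top$ and $\hat\theta_a=V_a^\dagger\sum_iY_{i,a}z_{i,a}$. Return $z_{i,a}^\top\hat\theta_a$ for each live pair.
> 3. Run the screening rule in Section 4.3 to obtain $w^j$ and $\mathcal S_{j+1}$. Send each client its part.

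A client with no live pair plays fillers and exchanges no messages in that stage.

**Local phases.** Phase $p$ is *local* if $\gamma_p\ge M$, and *collaborative* otherwise. The local phases come first. They use the same steps and the same $n_p,\epsilon_p$, but a different representation of the rewards. Both $x_{i,a}$ and $z_{i,a}$ are replaced by the basis vector $e_i\in\mathbb R^M$, and $\theta_a$ by $(r_{i,a})_{i\in[M]}$.

In this representation $\omega_{i,a}=1$, $D=M$, $\Lambda=1$, $\kappa=1/K$, and blocks are single pairs. Every server step then separates across clients, so a local phase needs no communication. We write $D_p$ and $\Lambda_p$ for the values used in phase $p$.

### 4.3 Multi-client Priced Design and Screening

**Priced design.** For a positive array $f$ on $\mathcal S_j$, let $\Sigma_a(f)=\sum_if_{i,a}z_{i,a}z_{i,a}^\top$. The server solves the convex program
$$\min_{f>0}\ \langle f,c\rangle-\lambda_j\sum_a\log\mathrm{Det}\,\Sigma_a(f)-\beta_j\sum_{(i,a)\in\mathcal S_j}\log f_{i,a}\qquad\text{s.t. }\sum_af_{i,a}\le m_j\ \text{ for all } i.\tag{3}$$
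Arms without live pairs are omitted. We let $\mu_i\ge0$ be the Lagrange multiplier of client $i$. The first barrier controls the variance of each estimate. The second limits how strongly the errors of different clients can move together, which gives the additive dependence on $\log(1/\delta)$.

The solution is rounded to integers $N_{i,a}\ge0$ on $\mathcal S_j$ such that, with $\bar c_{i,a}=\min\{c_{i,a},B\}$,
$$N_{i,a}\le f_{i,a}+1,\qquad V_a\succeq\Sigma_a(f),\qquad \langle N,\bar c\rangle\le C\big(\langle f,c\rangle+B\,\mathrm{rk}(\mathcal S_j)\big).\tag{4}$$
In a local phase we take $N=\lceil f\rceil$, which works because $\mathrm{rk}(\mathcal S_j)=|\mathcal S_j|$. In a collaborative phase we apply Lemma 2 to the fractional parts of $f$, one arm at a time.

**Screening.** Give each live block a capacity of $g_{j+1}\kappa$. During a virtual time interval $[0,1]$, all clients consume capacity simultaneously at unit speed. Each client always consumes through its highest-scoring live pair whose block is not yet exhausted, and stops if there is none.

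Let $w^j_{i,a}$ be the amount consumed through $(i,a)$, and let $\mathcal S_{j+1}$ be the union of the exhausted blocks. Thus blocks in high demand are measured again. The capacities ensure that a few overestimated blocks cannot carry much of the weight $w^j$.

### 4.4 Theoretical Analysis of Fed-PS

**Theorem 1.** *Let Assumption 1 hold with $Ls=O(1)$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Fed-PS has regret*
$$O\Big(\sqrt{KMT\big(D\Lambda+\log(1/\delta)\big)}+MK\Big).$$
*Its communication cost is always $O\big(MK(d+\log\log\min\{M,T\})\big)$.*

Appendix C gives the complete statement and its proof. The constant in the leading term does not depend on $L$, $\ell$ or $s$.

**Remark 1.** The term $MK$ has the order of the worst-case cost of pulling every arm once at every client. Fed-PE pays this cost in its initialization, although (1) does not count it. Our leading term is never of larger order than (1). For constant $d$ and $\delta$, it is $\sqrt{KMT}$ with no logarithm. For constant $K$, $d\le M$ and $\delta=e^{-d}$, it improves on (1) by a factor of order at least $\sqrt d$.

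**Remark 2.** Neither algorithm has a formal privacy guarantee, and both reveal feature directions and scaled reward averages. Fed-PS also reveals score orders, rounded prices, and feature norms up to a factor of two. To upload directions only, take $\omega_{i,a}=\ell/\|x_{i,a}\|$. The constants $C_1$ and $C_0$ in Appendix C are then multiplied by $(L/\ell)^2$, and the leading term by $L/\ell$.

### 4.5 Lower Bound

In this subsection a policy may be randomized, may know all features, and may see all past observations of all clients.

**Theorem 2.** *There is a universal $c_0>0$ with the following property. Let $\delta\le1/100$ and $MT\ge K(D^2+\log(1/\delta))$. For every policy there is an instance with $\|x_{i,a}\|=1$, $\|\theta_a\|\le1$ and standard Gaussian noise on which*
$$\mathbb P\big[R(T)\ge c_0\sqrt{MT\Psi}\,\big]>\delta.$$
*If $MT\ge KD^2$, there is also such an instance with $\mathbb E[R(T)]\ge c_0\sqrt{DKMT\Lambda}$.*

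The main construction hides useful arms among decoys. Their parameters come from two codebooks, each of which imitates the same Gaussian distribution under adaptive queries. A policy therefore cannot tell which arms deserve more samples. The proof is in Appendix D.

**Corollary 1.** *Let $L=s=1$, $\delta\le1/100$ and $T\ge K(M+\log(1/\delta))$. The smallest regret that can be guaranteed with probability $1-\delta$ is $\Theta(\sqrt{MT\Psi})$. For $T\ge KM$, the minimax expected regret is $\Theta(\sqrt{DKMT\Lambda})$.*

Indeed, these conditions imply those of Theorem 2 and give $MK\le\sqrt{KMT}$. The upper bound in expectation is part of Theorem 3 below.

## 5 Discussion and Conclusion

We have characterized the minimax regret of the disjoint parameter model in all of $d,K,M,T$ and $\delta$, up to universal constants, for horizons $T\ge K(M+\log(1/\delta))$. Horizon-free communication suffices to match the best centralized policy.

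Several questions remain. For short horizons the term $MK$ can dominate, and we do not claim that it is necessary. We have not proved that the communication cost is optimal, and we have not treated the shared parameter case. Our constants are large, and Fed-PS has not been evaluated experimentally.

## Appendix A. Preliminaries

We use two published results.

**Lemma 1 (sub-Gaussian comparison).** *Let $\xi\in\mathbb R^n$ have independent 1-sub-Gaussian coordinates, and let $G\sim\mathcal N(0,I_n)$. Let $\Phi$ be a seminorm with $\Phi(\cdot)\le\sigma\|\cdot\|$. For $t\ge1$, with probability at least $1-e^{-t}$,*
$$\Phi(\xi)^2\le C\big(\mathbb E[\Phi(G)^2]+\sigma^2t\big).$$

This is the tail form of Talagrand's majorizing measure theorem (Liaw et al., 2017, Theorem 4.1). It is applied to the process $y\mapsto\langle y,\xi\rangle$ on the dual ball of $\Phi$, which contains $0$ and has radius at most $\sigma$.

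**Lemma 2 (spectral rounding).** *Let $v_1,\dots,v_m$ span a space of dimension $n$. Let $\phi\in[0,1]^m$ and $b\in[0,B]^m$. There is $y\in\{0,1\}^m$ with*
$$\sum_ky_kv_kv_k^\top\succeq\sum_k\phi_kv_kv_k^\top,\qquad \langle b,y\rangle\le C(\langle b,\phi\rangle+nB).$$

This follows from Lau and Zhou (2020, Theorem 1.8) with their $\epsilon=1/5$. Discard the indices with $\phi_k=0$ and whiten the remaining vectors. Their two conclusions each hold with probability $1-e^{-\Omega(n)}$. For small $n$, append a constant number of orthogonal unit vectors of weight one and cost zero, so that both hold together with positive probability.

## Appendix B. Analysis of the Design and the Screening Rule

For $g\ge1$, define the *spread weights* of phase $p$ by
$$\mathcal W_p(g)=\Big\{w\ge0:\ \sum_aw_{i,a}\le1\text{ for all }i,\quad w(\mathcal B)\le g\kappa\text{ for all blocks }\mathcal B\Big\},$$
using the blocks and the value of $\kappa$ in that phase. For $p\ge2$,
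$$\mathcal W_p(g)\subseteq\mathcal W_{p-1}(\gamma_{p-1}g).\tag{5}$$
This is immediate if the two phases have the same type. Otherwise phase $p-1$ is local, and (2) bounds each entry of $w\in\mathcal W_p(g)$ by $gM/K\le g\gamma_{p-1}/K$.

The next two lemmas are deterministic and hold in phases of either type.

**Lemma 3.** *The screening rule has the following properties.*

1. *$w^j\in\mathcal W_p(g_{j+1})$.*
2. *Each client has at most $K/g_j$ pairs in $\mathcal S_j$, and $\mathrm{rk}(\mathcal S_j)\le D_pK/g_j$. In particular, $\mathcal S_j=\emptyset$ once $g_j>K$.*
3. *If $(i,a)$ retires in stage $j$, then $w_i^j$ is a probability vector supported on live arms $b$ with $q^j_{i,b}\ge q^j_{i,a}$.*

*Proof.* Part 1 restates the time and capacity limits.

Part 2 is clear for $j=0$. For $j\ge1$, each block of $\mathcal S_j$ received weight $g_j\kappa$ in the previous stage. If blocks are arms, the total weight is at most $M$, so there are at most $M/(g_j\kappa)=K/g_j$ such blocks, each of rank at most $D_p$. If blocks are pairs, each client exhausts at most $1/(g_j\kappa)=D_pK/(Mg_j)$ of them. Both claims follow in each case.

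For part 3, the block of $(i,a)$ was never exhausted. Client $i$ therefore consumed throughout $[0,1]$, and never through an arm ranked below $a$. ∎

**Lemma 4.** *Program (3) has a solution. With $\tilde c_{i,a}=c_{i,a}+\mu_i$, the following hold.*

1. *On live pairs, $z_{i,a}^\top\Sigma_a^\dagger z_{i,a}\le\tilde c_{i,a}/\lambda_j$ and $f_{i,a}\ge\beta_j/\tilde c_{i,a}$.*
2. *$\langle f,c\rangle\le2m_jM\epsilon_{p-1}$ and $\sum_i\mu_i\le2M\epsilon_{p-1}$.*
3. *$N/(2m_j)\in\mathcal W_p(2g_j)$.*

*Proof.* For $f>0$ the range of $\Sigma_a(f)$ is fixed, so the objective is smooth and convex. The feasible set is bounded, and the objective tends to infinity when a coordinate tends to zero. Hence a minimizer exists. Its optimality conditions are
$$\tilde c_{i,a}=\lambda_jz_{i,a}^\top\Sigma_a^\dagger z_{i,a}+\frac{\beta_j}{f_{i,a}},\qquad \mu_im_j=\mu_i\sum_af_{i,a}.\tag{6}$$
This proves part 1.

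If $0\preceq A\preceq\Sigma$, then $\mathrm{tr}(\Sigma^\dagger A)\le\mathrm{rank}(A)$. Multiplying the first identity in (6) by $f_{i,a}$ and summing over any $\mathcal B\subseteq\mathcal S_j$ therefore gives
$$\sum_{(i,a)\in\mathcal B}f_{i,a}\tilde c_{i,a}\le\lambda_j\,\mathrm{rk}(\mathcal B)+\beta_j|\mathcal B|.\tag{7}$$
For $\mathcal B=\mathcal S_j$, the left side equals $\langle f,c\rangle+m_j\sum_i\mu_i$. By Lemma 3, the right side is at most $2m_jM\epsilon_{p-1}$. This proves part 2.

All prices are at least $\epsilon_{p-1}$. For a live block, (7) and (2) thus give
$$f(\mathcal B)\le g_jm_j(\kappa+|\mathcal B|/K)\le2g_jm_j\kappa.$$
Since $K\le g_jm_j$, rounding adds at most $|\mathcal B|\le g_jm_j\kappa$ to a block. It adds at most $K/g_j\le m_j$ to the row of a client. Part 3 follows. ∎

By part 3, the exploration pulls fit within the stage. Since $h_j\ge2^j$, a phase lasts at most $\sum_j2m_j\le3n_p$ steps. The filler list has at least $4n_p-K\ge3n_p$ entries, and the final list has at least $3T$. Thus the algorithm is well defined.

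## Appendix C. Proof of Theorem 1

**Theorem 3 (complete version of Theorem 1).** *Under Assumption 1, for every $\delta\in(0,1)$ and every $\nu\ge1$, Fed-PS satisfies*
$$\mathbb P\big[R(T)>C\nu\sqrt{MT\Psi}+CMKB\log B\big]\le\delta^{\nu}.$$
*In particular, the choice $\delta=1/e$ gives $\mathbb E[R(T)]\le C\sqrt{DKMT\Lambda}+CMKB\log B$. The algorithm exchanges $O(MK(d+\log\log\min\{M,T\}))$ scalars in $O(\log^*K\cdot\log\log\min\{M,T\})$ rounds.*

If $T<K$, then $R(T)\le BMK$. We therefore assume $T\ge K$. For the analysis we let all phases finish even if time $T$ has passed, which can only increase the regret.

In stage $j$ of phase $p$, write $\tilde c^j$ for $\tilde c$. On live pairs define
$$Z^j_{i,a}=\frac{(\hat r_{i,a}-r_{i,a})^2}{\tilde c^j_{i,a}},\qquad E^j_{i,a}=\frac{Z^j_{i,a}}{4\alpha_j}.$$
Let $w^*_{i,a}=\mathbb 1\{a=a_i^*\}$. For a nonnegative array $Z$, put
$$\Gamma_p(Z)=\max\Big\{\langle w^*,Z\rangle,\ \ \sup_{g\ge1}\ \sup_{w\in\mathcal W_p(g)}\frac{\langle w,Z\rangle}{\log(eg)}\Big\}.$$
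The bad event is
$$\mathcal E(\nu)=\Big\{\exists\,p,j:\ \Gamma_p(E^j)>\frac{\nu M\epsilon_p}{12h_j^2}\Big\}.$$

### C.1 Probability of the Bad Event

**Lemma 5.** *There is a universal $C_1$ such that, for $t\ge1$ and conditionally on the history before the pulls of a stage, with probability at least $1-e^{-t}$,*
$$\Gamma_p(Z^j)\le C_1\Big(\frac{M\Lambda_p}{\lambda_j}+\frac t{\beta_j}\Big)=\frac{C_1K(D_p\Lambda_p+t)}{g_jm_j\epsilon_{p-1}}.$$

*Proof.* We drop the indices $p$ and $j$. The design is fixed by the conditioning. Let $\xi$ list the noise in the exploration pulls, each entry multiplied by the corresponding $\omega_{i,a}$. Its coordinates are independent and 1-sub-Gaussian.

Let $A_a$ have one row per exploration pull. That row is $z_{i,a}^\top$ if client $i$ pulled arm $a$, and zero if another arm was pulled. Then $V_a=A_a^\top A_a$. By (4), $V_a\succeq\Sigma_a$, and both matrices have range equal to the span of the live features of arm $a$. Hence, on live pairs,
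$$\omega_{i,a}(\hat r_{i,a}-r_{i,a})=\langle v_{i,a},\xi\rangle,\qquad v_{i,a}:=A_aV_a^\dagger z_{i,a}.$$
Part 1 of Lemma 4 gives
$$\|v_{i,a}\|^2=z_{i,a}^\top V_a^\dagger z_{i,a}\le\frac{\tilde c_{i,a}}\lambda,\qquad \sum_{(i,a)\in\mathcal S}\frac{v_{i,a}v_{i,a}^\top}{\tilde c_{i,a}}\preceq\frac1\beta\sum_aA_aV_a^\dagger\Sigma_aV_a^\dagger A_a^\top\preceq\frac I\beta.\tag{8}$$
The last step uses $\Sigma_a\preceq V_a$ and the fact that the matrices $A_aV_a^\dagger A_a^\top$ are orthogonal projections supported on disjoint coordinates.

Define $\Phi(y)\ge0$ by
$$\Phi(y)^2=\Gamma\Big(\big(\langle v_{i,a},y\rangle^2/\tilde c_{i,a}\big)_{(i,a)\in\mathcal S}\Big).$$
As a supremum of seminorms, $\Phi$ is a seminorm. All weights in the definition of $\Gamma$ are at most 1, so (8) gives $\Phi(y)\le\|y\|/\sqrt\beta$. Also $\Gamma(Z)\le4\Phi(\xi)^2$. By Lemma 1, it suffices to prove that
$$\mathbb E[\Phi(G)^2]\le9M\Lambda/\lambda.\tag{9}$$

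Put $F_{i,a}=\lambda\langle v_{i,a},G\rangle^2/\tilde c_{i,a}$. By (8), $\mathbb E\langle w^*,F\rangle\le M$.

The vectors $v_{i,a}$ of a block $\mathcal B$ span at most $\rho$ dimensions. Let $\chi_{\mathcal B}$ be the squared norm of the projection of $G$ onto their span. Then $F_{i,a}\le\chi_{\mathcal B}$ on the block, and $\mathbb Ee^{\chi_{\mathcal B}/4}\le2^{\rho/2}\le e^\rho$.

Let $\bar\kappa=\min\{\kappa,|\mathcal B|\}$, which is the same for all blocks. Every $w\in\mathcal W(g)$ has $w(\mathcal B)\le g\bar\kappa$. The number of blocks times $\bar\kappa$ is $M$ when blocks are arms, and $M\min\{K,M/D\}$ when blocks are pairs. In both cases it equals $Me^{\Lambda-\rho}$.

Now apply the inequality $y\le\tau+4e^{(y-\tau)/4}$ with $\tau=4(\Lambda+\log g)$. For all $g\ge1$ and $w\in\mathcal W(g)$,
$$\langle w,F\rangle\le\sum_{\mathcal B}w(\mathcal B)\chi_{\mathcal B}\le4M\Lambda\log(eg)+4\bar\kappa e^{-\Lambda}\sum_{\mathcal B}e^{\chi_{\mathcal B}/4}.$$
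The last term depends on neither $g$ nor $w$, and its mean is at most $4M$. Thus $\mathbb E\,\Gamma(F)\le M+4M\Lambda+4M\le9M\Lambda$, which is (9). ∎

**Lemma 6.** *With $C_0=960C_1$, we have $\mathbb P[\mathcal E(\nu)]\le\delta^\nu$ for every $\nu\ge1$.*

*Proof.* Let $t_{p,j}=\log(1/\delta)+(H-p)+j+2$. We have $D_p\Lambda_p\le\gamma_pD\Lambda$, $H-p+2\le3\gamma_p$, $j\le h_j$ and $K\le\Psi$. Therefore
$$K(D_p\Lambda_p+t_{p,j})\le5\gamma_ph_j\Psi.$$
Apply Lemma 5 with $t=\nu t_{p,j}$, and note that $g_jm_j=h_j^4n_p$. With probability at least $1-e^{-\nu t_{p,j}}$,
$$\Gamma_p(E^j)\le\frac{16h_j\epsilon_{p-1}}{\epsilon_p}\cdot\frac{5\nu C_1\gamma_ph_j\Psi}{h_j^4n_p\epsilon_{p-1}}=\frac{80C_1}{C_0}\cdot\frac{\nu M\epsilon_p}{h_j^2}=\frac{\nu M\epsilon_p}{12h_j^2}.$$
Finally, $\sum_{p,j}e^{-\nu t_{p,j}}\le\delta^\nu e^{-2}(1-e^{-1})^{-2}\le\delta^\nu$. ∎

### C.2 Regret under the Good Event

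Let $c^p$ and $\pi^p$ be the prices and distributions at the end of phase $p$.

**Lemma 7.** *Outside $\mathcal E(\nu)$, the following hold for all $p\in[H]$.*

1. *$\langle w^*,c^p\rangle\le6\nu M\epsilon_p$.*
2. *$\langle\pi^p,\Delta\rangle\le2\nu M\epsilon_p$.*
3. *$\langle w,(\Delta-c^p)^+\rangle\le2\nu M\epsilon_p\log(eg)$ for all $g\ge1$ and $w\in\mathcal W_p(g)$.*

*Proof.* Part 1 holds for $p=0$, because $c^0\equiv\epsilon_0$. We assume it for $p-1$ and prove all three parts for $p$.

By the AM–GM inequality, $|\hat r_{i,a}-r_{i,a}|\le\alpha_j\tilde c^j_{i,a}+E^j_{i,a}$. Hence, on live pairs,
$$r_{i,a}-2\alpha_j\tilde c^j_{i,a}-E^j_{i,a}\ \le\ q^j_{i,a}\ \le\ r_{i,a}+E^j_{i,a}.\tag{10}$$
Define
$$l_i=\sum_j\big(E^j_{i,a_i^*}+2\alpha_j\tilde c^j_{i,a_i^*}\big),\qquad o_i=\sum_j\langle w_i^j,E_i^j\rangle.$$
The induction hypothesis and part 2 of Lemma 4 give $\langle w^*,\tilde c^j\rangle\le8\nu M\epsilon_{p-1}$. We also have $\sum_j1/h_j\le2$, $w^j\in\mathcal W_p(g_{j+1})$ and $\log(eg_{j+1})\le6h_j$. Outside $\mathcal E(\nu)$ it follows that
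$$\sum_il_i\le\nu M\epsilon_p\sum_j\Big(\frac1{12h_j^2}+\frac1{4h_j}\Big)\le\nu M\epsilon_p,\qquad \sum_io_i\le\nu M\epsilon_p\sum_j\frac1{2h_j}\le\nu M\epsilon_p.\tag{11}$$

We claim that every client satisfies
$$r_i^*-l_i\ \le\ q_{i,a_i^*}\ \le\ \bar q_i\ \le\ \langle\pi_i^p,r_i\rangle+o_i\ \le\ r_i^*+o_i.\tag{12}$$
The first inequality is (10) in the stage where $a_i^*$ retires. For the third, let $j$ be the stage selected in step 4 of Algorithm 1. By Lemma 3, $\pi_i^p=w_i^j$ is a probability vector and $\bar q_i\le\langle w_i^j,q_i^j\rangle$. The upper bound in (10) now applies. The other two inequalities are immediate.

By (12), $c^p_{i,a_i^*}\le2(\epsilon_p+o_i+l_i)$ and $\langle\pi_i^p,\Delta_i\rangle\le o_i+l_i$. Summing over clients and using (11) proves parts 1 and 2.

For any pair, (10) and (12) give
$$\Delta_{i,a}\le\bar q_i+l_i-q_{i,a}+\sum_jE^j_{i,a}\le c^p_{i,a}+l_i+\sum_jE^j_{i,a}.$$
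For $w\in\mathcal W_p(g)$ we obtain
$$\langle w,(\Delta-c^p)^+\rangle\le\sum_il_i+\log(eg)\sum_j\Gamma_p(E^j)\le2\nu M\epsilon_p\log(eg).\qquad∎$$

**Lemma 8.** *Outside $\mathcal E(\nu)$, the regret in phase $p\ge2$ is at most*
$$C\nu\,n_pM\epsilon_{p-1}\log(e\gamma_{p-1})+CBKD_p.$$

*Proof.* The filler pulls cost at most $4n_p\langle\pi^{p-1},\Delta\rangle\le8\nu n_pM\epsilon_{p-1}$.

Consider the exploration pulls of stage $j$, and write $c=c^{p-1}$. Since gaps are at most $B$, we have $\Delta\le\bar c+(\Delta-c)^+$. By (4) and Lemmas 3 and 4,
$$\langle N,\bar c\rangle\le C\big(m_jM\epsilon_{p-1}+BKD_p/g_j\big).$$
By Lemma 4 and (5), $N/(2m_j)\in\mathcal W_{p-1}(2\gamma_{p-1}g_j)$. Part 3 of Lemma 7 then gives
$$\langle N,(\Delta-c)^+\rangle\le4\nu m_jM\epsilon_{p-1}\log(2e\gamma_{p-1}g_j).$$
Sum over $j$, using $m_j=n_p/h_j^2$ and $\sum_jh_j^{-2}\log(2eh_j^6)\le C$. ∎

### C.3 Putting the Pieces Together

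The choice of $H$ gives $n_1=K$, so phase 1 costs at most $3BMK$. It also gives $T>K\gamma_p^4$ for $p\ge2$, and hence $n_p=T/\gamma_p^4=T/\gamma_{p-1}^3$. For every $p\ge1$ we have $\epsilon_p^2\le C_0\gamma_p^5\Psi/(MT)$. Therefore, for $p\ge2$,
$$n_pM\epsilon_{p-1}\le\gamma_{p-1}^{-1/2}\sqrt{C_0MT\Psi}.$$
Since $\sum_p\gamma_p^{-1/2}\log(e\gamma_p)\le C$, the first terms in Lemma 8 sum to at most $C\nu\sqrt{MT\Psi}$.

For the second terms, note that $D_p^2\le\gamma_pMD$. For $p\ge2$ this gives
$$\sqrt{MT\Psi}\ge K\gamma_p^2\sqrt{MD}\ge\gamma_p^{3/2}KD_p.$$
If $\gamma_p\ge B$, then $BKD_p\le\gamma_p^{-1/2}\sqrt{MT\Psi}$, which is again summable. There are at most $C\log B$ other phases, and each has $BKD_p\le BMK$.

After phase $H$, the regret is at most $4T\langle\pi^H,\Delta\rangle\le8\nu TM\epsilon_H\le C\nu\sqrt{MT\Psi}$, because $\gamma_H=2$. Together with Lemma 6, these estimates prove the tail bound. Integrating it over $\nu$ gives the bound in expectation.

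It remains to count messages. Uploading the features costs $MKd$ scalars. A collaborative phase uses $MK$ scalars for prices and $O(1)$ scalars per live pair in each stage. By Lemma 3, this totals $O(MK)$ scalars, sent in $O(\log^*K)$ rounds. A collaborative phase $p\ge2$ has $\gamma_p<\min\{M,T\}$, so there are $O(\log\log\min\{M,T\})$ collaborative phases. This proves Theorem 3. ∎

## Appendix D. Lower Bound Analysis

### D.1 Two Indistinguishable Codebooks

In this subsection $h$ is an integer larger than a universal constant, $m=\lfloor e^{h/100}\rfloor$, and $Q=\mathcal N(0,I_h/h)$.

**Lemma 9.** *There are sets $\mathcal U=\{u_1,\dots,u_m\}$ and $\mathcal U'=\{u_{m+1},\dots,u_{2m}\}$ in $\mathbb R^h$ with the following properties.*

1. *$3/4\le\|u_k\|\le5/4$ for all $k$, and $|u_k^\top u_l|\le\|u_k\|/4$ for all $k\ne l$.*
2. *For each of the two sets and each polynomial $\psi$ of degree at most two, the fraction of points with $\psi>0$ is within $m^{-1/3}$ of $Q(\psi>0)$.*

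*Proof.* Draw the points independently from $Q$. By chi-square and Gaussian tail bounds, part 1 fails with probability at most $4me^{-h/50}+8m^2e^{-h/32}$. This tends to zero as $h$ grows.

The sets $\{\psi>0\}$ have VC dimension at most $\binom{h+2}2$. For a class of VC dimension $v$, the expected uniform deviation of the empirical measure of $m$ samples is at most $C\sqrt{v/m}$ (Vershynin, 2018, Section 8.3). By Markov's inequality, part 2 fails with probability at most $Chm^{-1/6}$, which also tends to zero. ∎

**Lemma 10.** *Suppose a randomized strategy adaptively chooses $x_1,\dots,x_n$ in the unit ball and observes $y_t=\varepsilon x_t^\top u+\eta_t$ with standard Gaussian noise. Let $P_{\mathcal U}$ and $P_{\mathcal U'}$ be the laws of its transcript, including its internal randomness, when $u$ is uniform on $\mathcal U$ and on $\mathcal U'$. If $n\varepsilon^2\le10^{-5}h^2$, then $\mathrm{TV}(P_{\mathcal U},P_{\mathcal U'})\le1/20$.*

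*Proof.* Let $P_Q$ be the law of the transcript when $u\sim Q$. Given a transcript, let $\varphi$ be the density of the posterior with respect to $Q$:
$$\varphi(u)\ \propto\ \exp\Big(\sum_t\big(\varepsilon y_tx_t^\top u-\tfrac12\varepsilon^2(x_t^\top u)^2\big)\Big),\qquad\mathbb E_Q\varphi=1.$$
The factors contributed by the strategy cancel, so $dP_{\mathcal U}/dP_Q=\frac1m\sum_{k\le m}\varphi(u_k)$.

For every transcript, $\log\varphi$ is a polynomial of degree at most two. Put $A=m^{1/6}$, and integrate part 2 of Lemma 9 over the level sets $\{\varphi>\tau\}$ for $0<\tau<A$. This gives
$$\frac{dP_{\mathcal U}}{dP_Q}\ge\mathbb E_Q\min\{\varphi,A\}-m^{-1/6}\ge1-\mathbb E_Q\big[\varphi\,\mathbb 1\{\varphi>A\}\big]-m^{-1/6}.$$
Total variation is the $P_Q$-mean of $(1-dP_{\mathcal U}/dP_Q)^+$. Hence
$$\mathrm{TV}(P_{\mathcal U},P_Q)\le\mathbb P[\varphi(u)>A]+m^{-1/6},$$
where $\mathbb P$ is the joint law of $u\sim Q$ and the transcript it generates.

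Under this law, $\mathbb E\log\varphi(u)$ is the mutual information $\mathcal I$ between $u$ and the transcript. The posterior before query $t$ is Gaussian with covariance $S_t\preceq I_h/h$. By the chain rule,
$$\mathcal I=\sum_t\mathbb E\,\tfrac12\log\big(1+\varepsilon^2x_t^\top S_tx_t\big)\le\frac{n\varepsilon^2}{2h}\le\frac{10^{-5}h}2.$$
Since $y\log(1/y)\le1$ on $(0,1]$, we have $\mathbb E(\log\varphi(u))^+\le\mathcal I+1$. Also $\log A\ge h/1200$. Markov's inequality now gives
$$\mathrm{TV}(P_{\mathcal U},P_Q)\le0.006+1200/h+m^{-1/6}\le1/40.$$
The same bound holds for $\mathcal U'$, and the triangle inequality finishes the proof. ∎

### D.2 Proof of Theorem 2

Steps 1 and 2 assume only $MT\ge KD^2$. They give regret of order $\sqrt{DKMT\Lambda}$, both in expectation and with probability at least $1/48$. Step 3 gives the confidence term.

**Step 1: $\Lambda$ exceeds a large universal constant.** Take $h=\lfloor\Lambda\rfloor$, the codebooks of Lemma 9, and $J=\lfloor D/h\rfloor\ge D/(2h)$. We have
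$$\min\{K,M/D\}\ge e^{\Lambda-1}\ge1000m.$$
Divide the clients into $Jm$ cells indexed by $(g,k)\in[J]\times[m]$. Each cell has $b$ or $b+1$ clients, where $b=\lfloor M/(Jm)\rfloor\ge1$. The cells with first index $g$ form group $g$.

Give each group its own $h$ coordinates of $\mathbb R^d$. For every arm, a client in cell $(g,k)$ has the feature $u_k/\|u_k\|$ in the coordinates of group $g$, and zero elsewhere. Set
$$N_0=mbT\in\Big[\frac{MT}{2J},\frac{MT}J\Big],\qquad n=\Big\lceil\frac{100N_0}K\Big\rceil,\qquad\varepsilon^2=\frac{10^{-5}h^2}n.$$
A group makes at most $2N_0$ pulls. Since $N_0\ge KD^2/(2J)\ge K$, we have $n\le101N_0/K$.

Draw the parameters independently for each group and arm. With probability $m/K$ the arm is *genuine* for that group, and $u$ is uniform on $\mathcal U$. Otherwise it is a *decoy*, and $u$ is uniform on $\mathcal U'$. The group's coordinates of $\theta_a$ are set to $\varepsilon u$. Then
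$$\|\theta_a\|^2\le2J\varepsilon^2\le\frac{J^2h^2K}{MT}\le1.$$
An arm *matches* cell $(g,k)$ if its codeword for group $g$ is $u_k$. A matching arm has mean in $[3\varepsilon/4,5\varepsilon/4]$ for that cell. Every other arm has mean in $[-\varepsilon/4,\varepsilon/4]$.

Fix a group, and let $\mathcal A_a$ be the event that it pulls arm $a$ more than $n$ times. Counting pulls gives $\sum_a\mathbb P[\mathcal A_a]\le2N_0/n\le K/50$.

Order simultaneous pulls by client index. Whether $\mathcal A_a$ occurs can be decided using at most $n$ observations of arm $a$ by this group. All other parameters and their rewards can be simulated with independent randomness. By Lemma 10, the probabilities of $\mathcal A_a$ for a genuine arm and for a decoy differ by at most $1/20$. Consequently,
$$\mathbb P[\mathcal A_a\mid a\text{ genuine}]\le\mathbb P[\mathcal A_a]+1/20.$$

A decoy matches no cell. A genuine arm matches exactly one cell of the group, and that cell makes at most $2bT$ pulls. The expected number of matching pulls in the group is therefore at most
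$$\frac mK\sum_a\Big(n+2bT\,\mathbb P[\mathcal A_a\mid a\text{ genuine}]\Big)\le mn+2N_0\Big(\frac1{50}+\frac1{20}\Big)\le\frac{N_0}4.$$

Each cell has a matching arm with probability $1-(1-1/K)^K\ge0.63$. When it has one, each of its nonmatching pulls costs at least $\varepsilon/2$. Summing over groups gives
$$\mathbb E[R(T)]\ge J(0.63-0.25)N_0\,\varepsilon/2\ge MT\varepsilon/12.$$
Since $R(T)\le2MT\varepsilon$ always, we also have $\mathbb P[R(T)\ge MT\varepsilon/24]\ge1/48$. Both statements are averages over the prior, so each holds for some fixed instance. Finally, $h^2J\ge D\Lambda/4$, and so
$$\varepsilon^2\ge\frac{10^{-5}h^2JK}{101\,MT}=\Omega\Big(\frac{DK\Lambda}{MT}\Big).$$

**Step 2: $\Lambda$ is bounded.** We use $D$ independent copies of the classical construction of Auer et al. (2002). Split the clients as evenly as possible into $D$ groups, and give group $g$ the feature $e_g$ for every arm. For each group, one uniformly random arm has mean $\varepsilon$ and the others have mean zero, where $\varepsilon^2=DK/(8MT)$. Then $\|\theta_a\|^2\le D\varepsilon^2\le1$.

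Fix a group. Let $n\le2MT/D$ be its total number of pulls, and $T_a$ its number of pulls of arm $a$. Write $\mathbb E_a$ for expectation when $a$ is its good arm, and $\mathbb E_0$ when all its means are zero. The other groups keep their prior. The divergence between the two laws is $\varepsilon^2\mathbb E_0[T_a]/2$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_a\mathbb E_a[T_a]\le\frac nK+\frac{n\varepsilon}2\sqrt{\frac nK}\le\frac{3n}4.$$
Thus $\mathbb E[R(T)]\ge MT\varepsilon/4$. Since $R(T)\le MT\varepsilon$, we get $\mathbb P[R(T)\ge MT\varepsilon/8]\ge1/8$. As $\Lambda$ is bounded, $MT\varepsilon=\Omega(\sqrt{DKMT\Lambda})$.

**Step 3: the confidence term.** This is the standard two-point argument (Lattimore and Szepesvári, 2020, Chapters 14–17). Give every pair the feature $e_1$, and let $\varepsilon^2=(K-1)\log(1/\delta)/(4MT)$, so that $2\varepsilon\le1$.

In the first instance, arm 1 has mean $\varepsilon$ and the others have mean zero. Some arm $a\ne1$ is pulled at most $MT/(K-1)$ times in expectation. The second instance raises its mean to $2\varepsilon$. The divergence between the resulting laws $\mathbb P$ and $\mathbb P'$ is at most $\frac12\log(1/\delta)$.

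Let $T_1$ be the total number of pulls of arm 1. By the Bretagnolle–Huber inequality,
$$\mathbb P[T_1\le MT/2]+\mathbb P'[T_1>MT/2]\ge\sqrt\delta/2>2\delta.$$
On one of the two instances, therefore, $R(T)\ge MT\varepsilon/2=\Omega(\sqrt{KMT\log(1/\delta)})$ with probability greater than $\delta$.

To conclude, use Step 1 or 2 if $D\Lambda\ge\log(1/\delta)$, and Step 3 otherwise. Since $1/48>\delta$, Theorem 2 follows. ∎
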